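# Round for Round: Sketches Obey the Adaptivity Hierarchy of Property Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonne and Gur graded property testers by the number of rounds in which they make their queries, and showed that one additional round can help dramatically. A tester for bounded-degree graphs that queries in $k$ batches can be run as a $k$-round linear sketch. A sketch, however, reads every edge in every round, which raises the following question:

> *Can reading the whole graph save even one round of adaptivity?*

We show that for estimation problems it cannot, unless the sketch has polynomial size. For every Lipschitz parameter of bounded-degree graphs and every constant $k$, we identify an error threshold. Any larger error is achieved by $O(1)$ queries in $k$ batches, and hence by a $k$-round sketch of $O(\log n)$ bits. Any smaller error requires $n^{\Omega(1)}$ bits, even for general $k$-round communication protocols. The adaptivity hierarchy of testing and the round hierarchy of sketching thus coincide level by level. We also bound the power of insertion-only streaming algorithms with any constant number of passes in terms of the same thresholds.

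## 1 Introduction

In the bounded-degree model of Goldreich and Ron [GR02], an algorithm learns about a graph by asking for the neighbors of a few vertices. Canonne and Gur [CG18] call such an algorithm *$(k-1)$-round-adaptive* if its queries come in $k$ batches, each chosen after the earlier ones are answered. They proved that this gives a strict hierarchy. For example, $(2k+1)$-cycle freeness is testable with $O(1)$ queries in $k+1$ batches, while $k$ batches require $\Omega(\sqrt n)$ queries.

Rounds also matter to algorithms that read everything but remember little. A *$k$-round sketch* makes $k$ passes over the edges. In each pass it maintains a short linear function of the edge set, chosen on the basis of the earlier passes. Sketches are the standard tool for streams with deletions and for graphs spread over several machines.

A batch of $q$ queries can be answered by a sketch of $O(q\log n)$ bits. But a sketch can also hash the whole graph, search for edges with unusual names, and compare fingerprints. The lower bounds of [CG18] say nothing about such algorithms. We therefore ask:

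> *Is the adaptivity hierarchy a feature of queries, or does it bind every algorithm that works from short summaries?*

### 1.1 Our Results

A graph parameter $\mu$ is *$L$-Lipschitz* if it is invariant under isomorphism and changing one edge changes it by at most $L/n$. After normalization, this covers matching size, maximum cut, independence and domination numbers, the number of components, counts of connected subgraphs, and the distance to any graph property.

**Theorem 1.1** (informal; see Theorem 4.1). *For every Lipschitz parameter $\mu$ of bounded-degree graphs and every $k\ge1$, there is a threshold $\varepsilon_k(\mu)$ such that:*

1. *every error $\varepsilon>\varepsilon_k(\mu)$ is achieved by a $(k-1)$-round-adaptive algorithm with $O(1)$ queries, and by a $k$-round sketch of $O(\log n)$ bits; yet*
2. *every $k$-round sketch with error $\varepsilon<\varepsilon_k(\mu)$ has size $n^{\Omega(1)}$.*

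The threshold is half the largest difference in $\mu$ between graphs that look alike to $k$ batches of queries. A sketching lower bound thus reduces to exhibiting two graphs. Here are two examples. The *reach* of a connected graph $F$ is the least $k$ such that, for some vertex $v$, every edge of $F$ has an endpoint within distance $k-1$ of $v$.

**Corollary 1.2.** *The following hold for sketches of size $n^{o(1)}$ on graphs of maximum degree $d$.*

1. *Let $F$ be a connected graph with at least one edge and maximum degree at most $d$. The number of copies of $F$ can be estimated within $\varepsilon n$ in $k$ rounds, for every constant $\varepsilon>0$, if and only if $k$ is at least the reach of $F$.*
2. *To estimate the number of connected components within $\varepsilon n$, any $k>\frac1{4\varepsilon}$ rounds suffice, and $k\ge\frac1{4\varepsilon}-\frac12$ rounds are necessary.*

A $(2k+1)$-cycle has reach $k+1$, so the cycle hierarchy of [CG18] carries over to sketches without losing a round.

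Theorem 1.1 is false for passes over an insertion-only stream (Section 6.2). Still, such a pass is worth only boundedly many rounds.

**Theorem 1.3.** *For every degree bound $d$ there is $\gamma>0$ such that the following holds for all constants $p,j$ and every $L$-Lipschitz $\mu$. No $p$-pass streaming algorithm with $n^\gamma$ bits of memory achieves a constant error below $\varepsilon_{4dp+j}(\mu)-Ld\,2^{-j}$.*

We leave two questions open.

**Open Problem 1** (The price of a round). Our exponents are small. What is the optimal exponent of the sketch size below the threshold?

**Open Problem 2** (The arrow of time). What is the exact threshold for $p$ insertion-only passes?

### 1.2 Previous Work

Fichtenberger and Peng [FP22], building on [CG18], turned $k$ batches of queries into $k$ passes. Monemizadeh et al. [MMPS17] turned constant-query testers into algorithms for random-order streams. Our results go in the opposite direction.

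The closest results are two dichotomies for constraint satisfaction problems. Chou, Golovnev, Sudan and Velusamy [CGSV24] determined what one-round sketches of size $o(\sqrt n)$ can approximate. Fei, Minzer and Wang [FMW25, FMW26] showed that the multi-pass threshold equals Yoshida's constant-query threshold [Yos11], and asked whether this connection extends to other approximation problems. These two theorems concern one round and arbitrarily many rounds, respectively. On bounded-degree graphs, Theorem 1.1 treats every constant number of rounds and every Lipschitz parameter.

For specific problems, Kallaugher, Kapralov and Price [KKP18] studied one-round sketches for subgraph counting. Assadi et al. [AKSY20] and Assadi and N [AN21] proved pass lower bounds through cycle counting, including $\Omega(1/\varepsilon)$ passes for testing connectivity. Where they apply, these works give much better space bounds than ours, and [FMW25, FMW26] allow polynomially many passes.

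**Techniques from other settings.** We use the density-restoring partitions of Göös, Pitassi and Watson [GPW17], and the replacement of large sets by mixtures of partial assignments [Unr07, GLM+16]. Combining such decompositions with global hypercontractivity for streaming lower bounds is due to Fei, Minzer and Wang. Their instances are compared with a product distribution. Ours are two arbitrary graphs, possibly full of short cycles, and we must track how far the players see in each round.

### Organization

Sections 2 and 3 give the tools and definitions. Section 4 proves Theorem 1.1, and Section 5 proves Corollary 1.2. Section 6 discusses insertion-only streams and proves Theorem 1.3.

## 2 Preliminaries

- Graphs have maximum degree at most $d\ge2$, and are simple unless stated otherwise.
- A bijection $\sigma$ is viewed as a set of edges. For a partial matching $S$, we write $\Pr[\,\cdot\mid S]$ and $\mathbb E[\,\cdot\mid S]$ for a uniform $\sigma$ conditioned on $S\subseteq\sigma$. We write $\Pr[S]$ for $\Pr[S\subseteq\sigma]$.
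- Functions of $\sigma$ of *degree* at most $\ell$ are spanned by the indicators $\mathbf 1[S\subseteq\sigma]$ with $|S|\le\ell$. The resulting orthogonal decomposition into *levels* is $g=\sum_\ell g^{=\ell}$.

**Hölder inequalities.** If each of a family of independent variables appears in at most $\Delta$ of the functions $F_i$, then $\mathbb E\prod_i|F_i|\le\prod_i\|F_i\|_\Delta$ (Finner [Fin92]). For unnormalized sums in which every index appears in at least two factors, repeated Cauchy–Schwarz bounds $\sum\prod_i|F_i|$ by the product of the Euclidean norms.

**Level inequalities.** Consider a product space in which each possible value of each coordinate has probability at least $\delta$. If $0\le u\le2^K$, $\mathbb Eu\le1$ and $K\ge2$, then the Efron–Stein components of $u$ satisfy
$$\sum_{|J|\le D}\|u^{=J}\|_2^2\le4(K/\delta)^D.\tag{1}$$
This follows from Hölder's inequality, since $\|u\|_{K/(K-1)}\le2$ and $\|g\|_K\le(K/\delta)^{D/2}\|g\|_2$ for $g$ of degree $D$ [O'D14, Chapter 10]. For bijections we use the following theorem.

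**Theorem 2.1** (Keevash and Lifshitz [KL23, Theorem 1.8]). *Let $X\subseteq S_m$ have density $\alpha$, and suppose $\Pr[X\mid S]\le\rho^{2|S|}\alpha$ for all $S$. If $1\le\ell\le\min(\frac18\log\frac1\alpha,10^{-5}m)$, then $\|\mathbf 1_X^{=\ell}\|_2^2\le\alpha^2(c_0\rho^4\ell^{-1}\log\frac1\alpha)^\ell$, where $c_0$ is an absolute constant.*

**Uniformity.** Algorithms may depend arbitrarily on $n$, and random bits are free. Asymptotic notation refers to $n\to\infty$ with all other named constants fixed.

## 3 The Definition of Estimators with Bounded Rounds

An algorithm *has error $\varepsilon$* for $\mu$ if, on every $n$-vertex graph $G$, its output is within $\varepsilon$ of $\mu(G)$ with probability at least $2/3$.

**Definition 3.1** (Round-bounded protocols). The edges of a graph on $[n]$ are partitioned arbitrarily among $C$ players. In each of $k$ rounds, all players simultaneously write $s$ bits on a blackboard. A message may depend on the player's edges, on earlier rounds, and on public coins. The output depends on the blackboard and the coins.

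A $k$-round sketch of size $s$ gives such a protocol for every $C$, because the players' sketches can be added.

**Definition 3.2** (Views and thresholds). The *$k$-view* of a vertex $v$ is the isomorphism class of the graph, rooted at $v$, formed by the edges with an endpoint within distance $k-1$ of $v$. Let $\mathcal V_k(G)$ be the distribution of the $k$-view of a uniform vertex. Define
$$\varepsilon_k(\mu)=\tfrac12\sup\ \limsup_{i\to\infty}|\mu(G_i)-\mu(G_i')|,$$
where the supremum is over sequences with $|V(G_i)|=|V(G'_i)|\to\infty$ and $\|\mathcal V_k(G_i)-\mathcal V_k(G_i')\|_1\to0$.

**Remark 3.3** (On the frontier). The $k$-view is what $k$ batches of queries reveal from $v$. It shows neither the degrees of the vertices at distance $k$ nor the edges between them. An exact lower bound must hide both.

## 4 A Round-Preserving Lifting Theorem

**Theorem 4.1.** *For all $d,k$ there are $C$ and $\gamma>0$ such that the following holds for every Lipschitz parameter $\mu$.*

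1. *If $\varepsilon>\varepsilon_k(\mu)$, then for all large $n$, error $\varepsilon$ is achieved with $O(1)$ queries in $k$ batches, and by a $k$-round sketch of $O(\log n)$ bits.*
2. *If $\varepsilon<\varepsilon_k(\mu)$, then for infinitely many $n$, no $k$-round $C$-player protocol with $n^\gamma$-bit messages has error $\varepsilon$.*

### 4.1 High-Level Overview

We split a graph into matchings, one per player, rewire a few edges, and relabel the vertices at random. The analysis has three steps.

1. **Counting.** The players' inputs are strongly dependent. Nevertheless, pseudorandom functions of them behave as if independent, once we condition on which labels each player touches (Sections 4.3 and 4.4).
2. **One round, one step.** We refine the protocol so that it announces a few edges and is otherwise pseudorandom. In one round the announced edges advance by one step, and new components are stars (Sections 4.5 and 4.6).
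3. **The last round.** The conditioning in the first step leaks the degrees of the frontier. We show that the last messages cannot exploit this (Section 4.7).

### 4.2 Ported Graphs

A *ported graph* has oriented edges colored by $[C]$, where $C\ge d$ and each color class is a matching. The *$c$-port* of a vertex records whether it is the tail of an edge of color $c$, the head of one, or neither. Its *type* is the list of its ports. Views of ported graphs include colors and orientations.

A ported graph is *$\delta$-rich* if every $k$-view that occurs in some ported graph occurs at $\delta n$ or more of its vertices. In particular, each possible type $\theta$ then has $n_\theta\ge\delta n$ vertices, and each color $c$ has $m_c\ge\delta n$ edges.

Let $\kappa>0$ be sufficiently small in terms of $C$, and set
$$\Lambda=n^\kappa,\qquad r=\Lambda^{1/3},\qquad b=r^{1/(120C)},\qquad Q=b^4,\qquad n^\gamma=\sqrt b.$$
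Constants hidden in exponents of $\Lambda$ depend only on $C$.

A *shuffle* of color $c$ picks a uniform set of $\lfloor m_c/b^4\rfloor$ tails of that color and permutes their heads uniformly. To *scramble* $H$, apply $2b^2$ independent shuffles to each color, obtaining $H^\sharp$, and then label the vertices by a uniform bijection $\pi$ onto $[n]$. Player $c$ receives the labeled matching $\sigma_c$ of color $c$.

Shuffling preserves types and changes $O(n/b^2)$ edges. A tail acquires any given new head with probability $O(1/(b^2n))$, independently across colors. Hence $H^\sharp$ is simple with probability $1-o(1)$.

**Theorem 4.2.** *Let $H,H'$ be $\delta$-rich ported graphs on $n$ vertices in which each $k$-view occurs equally often. For every deterministic $k$-round protocol with $n^\gamma$-bit messages, the transcripts on scrambled $H$ and scrambled $H'$ are at statistical distance $o(1)$.*

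The $o(1)$ is uniform over graphs and protocols. Exact equality of the counts is inexpensive to arrange.

**Lemma 4.3.** *Suppose the $k$-view counts of two ported $n$-vertex graphs differ by $o(n)$. For every $\eta>0$ there is $\delta>0$ such that changing $O(\eta n)$ edges makes both graphs $\delta$-rich, with equal counts.*

*Proof.* Isolate each vertex independently with probability $\eta$. The new view of a vertex is determined by its old view and the random choices inside it. By concentration, the counts still differ by $o(n)$, and each graph has at least $\eta n/2$ isolated vertices.

For a finite ported graph $J$, let $N(J)$ be the change in the vector of view counts caused by planting $J$ on isolated vertices. These integer vectors span a lattice, which is generated by finitely many $N(J_i)$. Enlarge the list so that every possible view occurs in some $J_i$.

The difference between our two count vectors lies in this lattice. By fixing a lattice basis, we can write it as $\sum_iu_iN(J_i)$ with integers $u_i=o(n)$. For a small constant $\eta'>0$, plant $\lfloor\eta'n\rfloor$ copies of each $J_i$ in the first graph and $\lfloor\eta'n\rfloor+u_i$ copies in the second. ∎

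*Proof of Theorem 4.1, assuming Theorem 4.2.* Let $\varepsilon>\varepsilon_k(\mu)$. There is $\eta>0$ such that, for large $n$, graphs whose view distributions are within $\eta$ have values within $2\varepsilon$. Sample $O(1)$ views to estimate $\mathcal V_k(G)$ within $\eta/2$. Output the midpoint of the range of $\mu$ over the $n$-vertex graphs consistent with this estimate. This takes $k$ batches. A sketch recovers the neighbors of a vertex from the first $2d$ power sums of their names, modulo a prime between $n$ and $2n$. This proves the first item.

Now let $\varepsilon<\varepsilon_k(\mu)$. Take pairs $G,G'$ whose view distributions differ by $o(1)$ and whose values differ by $2\varepsilon+\Omega(1)$. Say that two edges *conflict* if they lie in a common $k$-view. An edge has at most $2d^{2k}$ conflicts. Put $C=4d^{2k}$.

Color the edges in $j$ phases. In each phase, every uncolored edge picks a random color, and keeps it unless a conflicting edge holds or has just picked that color. An edge remains uncolored with probability at most $2^{-j}$. Delete the uncolored edges and orient the others at random.

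Given that all edges of a view are colored, their colors are distinct. By the symmetry of the palette, they form a uniform injective coloring. Let $j$ grow slowly with $n$. Since the procedure is local, the counts concentrate. We obtain ported graphs within $o(n)$ edges of $G,G'$ whose view counts differ by $o(n)$.

Apply Lemma 4.3 with a small $\eta$, and scramble. By the Lipschitz condition, the permitted outputs for the two graphs lie in disjoint intervals. By Theorem 4.2, applied to each value of the coins, the output distributions are at distance $o(1)$. So the protocol cannot have error $\varepsilon$. ∎

The rest of this section proves Theorem 4.2. Let $\tau(x)$ be the type of the vertex labeled $x$, and let $\tau_c(x)$ be its $c$-port. Player $c$ knows $\tau_c$. Given $\tau_c$ alone, $\sigma_c$ is a uniform bijection from the tails to the heads.

### 4.3 Expanding a Function of One Matching

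Call a function $g$ on bijections between two $m$-sets *mild* if $0\le g\le2^\Lambda$ and $\mathbb E[g\mid S]\le\Lambda^{|S|}$ for all $S$, including $S=\emptyset$. For $|S|>\Lambda$, the second condition follows from the first.

Let $T_jg(\sigma)$ be the average of $\mathbb E[g\mid J]$ over the $j$-subsets $J\subseteq\sigma$. Thus $T_j$ averages over a shuffle of $m-j$ tails.

**Lemma 4.4.** *Let $g$ be mild, $\Lambda\le D\le m^{1/4}$ and $m-j\ge m/\Lambda$. There is a function $a$ on partial matchings of size at most $D$ such that:*

1. *$(T_j^2g)^{=\ell}(\sigma)=\sum_{S\subseteq\sigma,|S|=\ell}a(S)$ for $\ell\le D$, and $\|(T_j^2g)^{>D}\|_2\le2^\Lambda e^{-D/(5\Lambda)}$;*
2. *the sum of $a(S)$ over all values of any one endpoint of $S$, with the other endpoints fixed, is zero;*
3. *$\sum_{S\supseteq I,|S|=\ell}a(S)^2\le D^{O(\ell)}m^{\ell-|I|}$ whenever $|I|\le\ell\le D$.*

*Proof.* We first show that every mild $g$ satisfies
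$$\|g^{=\ell}\|_2\le D^{O(\ell)}\qquad(\ell\le D).\tag{2}$$
Form $X$ by including each $\sigma$ independently with probability $2^{-20D}(1+g(\sigma))$. By Chernoff bounds, except with probability $2^{-m}$, every $\Pr[X\mid S]$ with $|S|\le20D+1$ is within a factor $2$ of its mean. Theorem 2.1 then applies with $\rho=\Lambda$, since its hypothesis is trivial for larger $S$. For $\ell\ge1$, convexity gives $2^{-20D}\|g^{=\ell}\|_2\le\mathbb E\|\mathbf 1_X^{=\ell}\|_2$, and (2) follows.

Level $\ell$ is the sum of the isotypic components of the partitions $\lambda$ with $\lambda_1=m-\ell$ [EFP11]. On such a component, $T_j$ acts as the scalar $\dim(\lambda^{S_{m-j}})/\dim\lambda$. If $m-j\ge\ell$, the branching rule shows that this scalar is
$$\binom j\ell t_\lambda,\qquad t_\lambda=\frac{\dim(\lambda_2,\lambda_3,\dots)}{\dim\lambda}.\tag{3}$$
Since $T_{m-\ell}$ is a contraction, $t_\lambda\le1/\binom{m-\ell}\ell$.

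Put $v=(T_jg)^{=\ell}$, and for $|S|=\ell$ define $a(S)=\binom j\ell\binom m\ell^{-1}\mathbb E[v\mid S]$. By (3), $T_jv=\binom j\ell T_\ell v$, which is the expansion in item 1. Item 2 holds because $v$ is orthogonal to lower degrees.

Next we bound the tail. The projection onto functions invariant under all permutations of a set $R$ of tails shrinks norms at least as much as successive projections for pairs inside $R$. Take $\lfloor(m-j)/2\rfloor$ independent uniform pairs, and extend their union to a uniform $R$ of size $m-j$. The normalized character of a transposition is at most $(\lambda_1-1)/(m-1)$ [DS81]. So on levels above $D$, each pair multiplies the expected squared norm by at most $1-D/(2m)$. The operator $T_j$ is the average of the projections for $R$, so its norm on these levels is at most $e^{-D/(5\Lambda)}$.

For item 3, let $\ell\ge1$ and $j_0=\lfloor m/(2\ell)\rfloor$, and consider the finite difference
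$$\tilde v=\binom j\ell j_0^{-\ell}\sum_{i=0}^\ell(-1)^{\ell-i}\binom\ell iT_{ij_0}g.$$
By (3), $\tilde v$ vanishes below level $\ell$ and equals $v$ at level $\ell$. Hence $\mathbb E[\tilde v\mid S]=\mathbb E[v\mid S]$ for $|S|\le\ell$. Each $T_{ij_0}g$ is an average of translates of $g$, so it is mild. The coefficients have total absolute value $2^{O(\ell)}$.

Let $u$ be the restriction of $\tilde v$ to $\sigma\supseteq I$, and let $i=\ell-|I|$. Restricting a mild function to $I$ and dividing by $\Lambda^{|I|}$ gives a mild function. So (2) yields $\|u^{=i}\|_2\le D^{O(\ell)}$. Also, $u$ vanishes below level $i$. The mean of $\mathbb E[u\mid S']^2$ over $i$-matchings $S'$ is therefore
$$\langle u,T_iu\rangle\le i!\,(2/m)^i\,\|u^{=i}\|_2^2.$$
There are at most $m^{2i}/i!$ such matchings, which proves item 3. ∎

### 4.4 A Counting Lemma: Independence Where There Is None

Let $H$ be a simple ported graph with at least $\delta n$ vertices of each type, labeled uniformly at random. Condition on the labels of a set $U$ of at most $b$ vertices. Let $\partial U$ be the set of their neighbors outside $U$.

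Let $I_c$ consist of the labeled edges of color $c$ that touch $U$, and $\bar\sigma_c$ of the remaining ones. Write $T$ for the operator that averages over a shuffle of $\lfloor m_c/b^4\rfloor$ tails of $\bar\sigma_c$.

**Lemma 4.5.** *For each $c$, let $g_c$ be a mild function whose choice depends only on $\tau_c$ and $I_c$. Then*
$$\mathrm{Err}(\tau)=\Big|\,\mathbb E\Big[\prod_cT^2g_c(\bar\sigma_c)-\prod_c\mathbb Eg_c\ \Big|\ \tau\Big]\Big|$$
*satisfies $\mathbb E_\tau\max(\mathrm{Err}(\tau)-1/\Lambda,\,0)\le2^{-\Lambda}$.*

*Proof.* **Truncation.** Put $D_c=\Lambda^{2c+1}$ for $0\le c\le C$, and $D=D_C$. Let $p_c$ be the part of $T^2g_c$ of degree at most $D_c$, with coefficients $a_c$ from Lemma 4.4. By item 3, $|p_c|\le n^{2D_c}$.

Replace $T^2g_c$ by $p_c$ for $c=1,\dots,C$ in order. Since $\bar\sigma_c$ is uniform given $(\tau_c,I_c)$, the expected absolute change in the product is at most
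$$\sum_cn^{2CD_{c-1}}\,2^{C\Lambda}\,e^{-\Lambda D_{c-1}/5}\le2^{-2\Lambda}.$$
It remains to bound the conditional expectation of
$$\sum_{K\ne\emptyset}\ \prod_ca_c(\pi(K_c)).\tag{4}$$
Here $K$ ranges over the edge sets of $H-U$ whose color classes satisfy $|K_c|\le D_c$.

**Cells and blocks.** Split the unused labels of each type uniformly at random into $2CD+db$ *cells* of prescribed, nearly equal sizes. For a given $K$, assign the vertices of $V(K)\cup\partial U$ to distinct cells of the correct types, and draw their labels independently from these cells. Given $\tau$, this is the correct distribution. Each cell has size $n/\Lambda^{O(1)}$.

Sort the components of $K$ into blocks. A component that avoids $\partial U$ goes to block $\Delta=\max(2,\text{its maximum degree})$. The other components, together with all of $\partial U$, form a final *outer* block.

A *leaf* is a vertex of degree one in $K$ that is not in the outer block. Its label occurs in only one factor of (4). Let $\bar a_c$ be $a_c(\pi(K_c))$ averaged over the labels of its leaves.

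**A norm bound.** We claim that, except with probability $2^{-D^2}$ over $\tau$ and the cells, the following holds for all $K$ and $c$. Take any initial segment of the blocks, and suppose it contains $e$ edges and $l$ leaves of $K_c$. Fix $I_c$ and the labels in later blocks arbitrarily. Then the $L_2$ norm over the remaining labels satisfies
$$\|\bar a_c\|_2\le\Lambda^{O(|K_c|)}\,n^{-(e+l)/2}.\tag{5}$$

By the triangle inequality, we may also fix the leaves in later blocks. Write the coefficients as vectors $a(z)$, where $z$ lists the $l$ leaf labels and the coordinates are indexed by the other $2e-l$ labels. Extend them by zero to invalid labelings. Lemma 4.4 gives $\sum_z\|a(z)\|^2\le\Lambda^{O(|K_c|)}n^e$. Put
$$\Phi=\sum_za(z)\prod_{i\le l}\mathbf 1[z_i\text{ lies in the cell of leaf }i].$$
The left side of (5) is at most $\Lambda^{O(|K_c|)}n^{-l-(2e-l)/2}\|\Phi\|$. This settles the case $l=0$.

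For $l\ge1$, note that $a$ depends on $\tau$ only through $\tau_c$. Given $\tau_c$, the cells form uniform partitions of the tails and of the heads. This is an independent assignment of labels to cells, conditioned on an event of probability $n^{-O(D)}$.

Work with the independent assignment. By item 2 of Lemma 4.4, we may center all the indicators in $\Phi$. Expand $\mathbb E\|\Phi\|^{2t}$ with $t=\lceil D^2\rceil$. A term vanishes unless each of its labels occurs in at least two of the $2t$ tuples. There are at most $(2tl)^{2tl}$ equality patterns. By Cauchy–Schwarz, each contributes at most $(\sum_z\|a(z)\|^2)^t$. Hence
$$\|\Phi\|^2\le(4tl)^{2l}\sum_z\|a(z)\|^2$$
except with probability $4^{-t}$, and this gives (5). The claim follows by undoing the conditioning and taking a union bound over $n^{O(D)}$ choices.

**Summation.** Suppose the cells satisfy (5). Apply Finner's inequality to the blocks $2,\dots,d$ in order, and then Hölder's inequality to the outer block. This bounds the term of $K$ by the product over $c$ of the iterated norms of $\bar a_c$ with exponents $(2,3,\dots,d,C)$. For the labels in $I_c$ we take a supremum.

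The vector $(\frac12,\frac13,\dots,\frac1d,\frac1C)$ is a convex combination of vectors $(\frac12,\dots,\frac12,0,\dots,0)$. Those with $\frac12$ in a block of exponent $\Delta$ have total weight $2/\Delta$. By Hölder's inequality, iterated norms are log-convex in the reciprocal exponents. So (5) bounds the term of $K$ by a product over its components. A component with $e$ edges, $l$ leaves and exponent $\Delta$ contributes the factor
$$\Lambda^{O(e)}\,n^{-(e+l)/\Delta}.$$

Outside the outer block, $e+l\ge\Delta+1$. Indeed, a single edge has $e+l=3$, a larger star has $e+l=2\Delta$, and every other connected simple graph has $e>\Delta$. So the factor is at most $\Lambda^{O(e)}n^{-1-e/(d(d+1))}$, and there are at most $nd^{2e}$ such components with $e$ edges. In the outer block the factor is $\Lambda^{O(e)}n^{-e/C}$, and there are at most $bd^{2e+1}$ such components.

For small $\kappa$, the factors of all possible components sum to at most $\Lambda^{-2}$. The expectation of (4) is then at most $\exp(\Lambda^{-2})-1\le1/\Lambda$ in absolute value. Exceptional cells contribute at most $n^{O(D)}2^{-D^2}$ on average. ∎

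### 4.5 Making the Protocol Show Its Hand

A *piece* is a nonempty set $X$ of bijections, all containing a partial matching $P$ called its *core*, such that
$$\Pr[X\mid P\cup S]\le(1+b^{-2})^{|S|}\Pr[X\mid P]\quad\text{for all }S.$$

**Lemma 4.6.** *Every set of bijections containing $I$ can be partitioned into pieces with cores $P_i\supseteq I$ such that $\sum_i(1+b^{-2})^{|P_i\setminus I|}\Pr[P_i\mid I]\le n^2$.*

*Proof.* While the remaining set $Y$ is nonempty, choose a maximal $P\supseteq I$ with
$$\Pr_{\sigma\in Y}[P\subseteq\sigma]\ge(1+b^{-2})^{|P\setminus I|}\Pr[P\mid I],$$
and remove $X=\{\sigma\in Y:P\subseteq\sigma\}$. By maximality, $X$ is a piece. The sum is at most $\sum_i|X_i|/|Y_i|\le1+\ln n!$. ∎

We now refine the protocol. We maintain sets $F_c$ of *fixed* edges, the set $Z$ of their endpoints, which we call *pinned* labels, and the sets $X_c$ of inputs consistent with the past. Initially nothing is fixed, and $X_c$ contains all bijections with ports $\tau_c$. A round proceeds as follows.

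Each player splits $X_c$ according to the next message and the set $I_c$ of input edges touching $Z$. The player then applies Lemma 4.6 to each part, with $I=I_c$. Pieces whose cores have more than $Q$ edges are discarded. Let $P_c$ be the core of the piece containing the input. The messages are sent, and the following questions are asked for as long as one applies.

- **(a)** Take the first pair $(x,c)$ with $x\in Z$ that has not been treated in this round. Ask which edge of $P_c\setminus F_c$, if any, contains $x$.
- **(b)** If no such pair remains, take the first $c$, and the first nonempty $S$ disjoint from $F_c$, such that more than a fraction $(r/n)^{|S|}$ of the inputs in $X_c$ have $S$ in their core. Ask whether $S\subseteq P_c$.

Every message and answer restricts $X_c$, and the edges in positive answers become fixed. At the end of the round, $X_c$ is a union of pieces whose cores $P\supseteq F_c$ satisfy
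$$P\setminus F_c\text{ avoids }Z,\qquad\Pr_{\sigma\in X_c}[S\subseteq P\setminus F_c]\le(r/n)^{|S|}\ \text{ for all }S.\tag{6}$$

The *history* $h$ lists the messages and the positive answers in order. The negative answers of player $c$ can be reconstructed from $h$ and $\tau_c$. So $X_c$ and its pieces depend only on $(h,\tau_c)$.

Let $A$ be a sufficiently large multiple of $C/\kappa$. Round $t$ *fails* if an input is discarded, if some $\Pr[X_c]$ drops below $2^{-b^2}$, or if the total number of fixed edges exceeds $A^tn^\gamma$. Until a failure, $|Z|\le b$, and there are at most $2^b$ histories, even when counted together with the vertices that carry the pinned labels.

**Lemma 4.7.** *With probability $1-o(1)$, no round fails.*

*Proof.* Fix $H^\sharp$. For a given history, Lemma 4.6 bounds the measure of the discarded pieces by $2^{n^\gamma}n^2(1+b^{-2})^{b-Q}\le2^{-b^2/2}$. After a given history, the sets $X_c$ produced by negative answers form a decreasing chain, so those of measure below $2^{-b^2}$ have a union of measure below $2^{-b^2}$. Each $\sigma_c$ is uniform given $\tau_c$. A union bound over histories therefore handles the first two kinds of failure.

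For the third kind, put $u=4A^{t-1}n^\gamma$. At the start of round $t$ we have $|Z|\le u$, and there are at most $n^u$ histories, including the new messages. Let $\alpha$ and $\beta$ count the edges fixed so far in this round by (a) and (b).

For a given history, $P_c$ is a function of $\sigma_c$. Given $\sigma_c$, its correspondence with the color-$c$ edges of $H^\sharp$ is uniform. Consider a set of $j$ edges of $H^\sharp$. By looking at its most frequent color, we see that it is mapped into $\bigcup_cP_c$ with probability at most $(Q/\delta n)^{j/C}\le n^{-j/(2C)}$. At most $2^{O(j)}n^{j/(4C)}$ such sets have more than $4C$ edges in every component.

So, with probability $1-o(1)$, the components of $\bigcup_cP_c$ with more than $4C$ edges contain at most $5C(u+1)$ edges in total. Each edge fixed by (a) lies in a component with an old pinned label or an edge fixed by (b). Hence $\alpha\le14C(u+\beta)$ throughout the round.

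It remains to bound $\beta$. Stop when it first reaches $12u/\kappa$ or more, so that $\alpha\le28C\beta$. Encode the positive answers as follows.

- For (a), give the player and the position of $x$ in $Z$. There are at most $Cb$ options.
- For (b), give the player, the size $j$ of $S$, and the number of size-$j$ questions put to that player since the last positive answer. Each negative answer multiplies $\Pr[X_c]$ by at most $1-(r/n)^j$, so this number is at most $2b^2(n/r)^j$.

Given $\tau$, the earlier history and a code, replay the round, exposing $\pi$ only at pinned labels. Each set $S$ named in (b) avoids these labels. So it lies in $\sigma_c$ with conditional probability at most $(2/\delta n)^{|S|}$. The codes with a given value of $\beta$ thus have total probability at most $(b^{56C+3}/r)^\beta\le r^{-\beta/2}$. Finally, $n^u\sum_{\beta\ge12u/\kappa}r^{-\beta/2}=o(1)$. ∎

**Setting aside two shuffles.** Group the shuffles of each color into $M=b^2$ pairs. The final matching is $\sigma\rho_1\cdots\rho_M$, where $\sigma$ is the original matching and $\rho_i$ permutes the tails. Pick $i\in[M]$ uniformly, the same for all colors. Move $\rho_i$ to the end by conjugating it by $\rho_{i+1}\cdots\rho_M$.

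This presents $H^\sharp$ as the result of two fresh shuffles per color applied to a graph $H_*$. The graph $H_*$ differs from $H$ in $O(n/b^2)$ edges, and it is simple with probability $1-o(1)$.

Call a vertex set *clean* if these last shuffles select no tail of an edge of $H_*$ that touches it. The conjugated sets of selected tails are independent for different $i$. So with probability $1-o(1)$, no tail is selected for more than $\log n$ values of $i$. The run does not depend on $i$, and at most $db$ edges of $H^\sharp$ touch its pinned vertices. If none of their tails is selected, they are exactly the edges of $H_*$ that touch these vertices. Hence the final pinned set is clean with probability $1-o(1)$.

From now on, fix a simple $H_*$.

### 4.6 One Round, One Step

A *state* $(h,\phi)$ consists of a history of completed rounds and an injection $\phi:Z\to V(H_*)$ that maps fixed edges to edges of the same color and orientation. Put $U=\phi(Z)$. We also write $\phi$ for the event that $\pi(\phi(x))=x$ for all $x\in Z$. The *weight* of the state is
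$$W(h,\phi)=\Pr[\phi\mid\tau]\prod_cw_c,\qquad w_c=\Pr[X_c\mid F_c].$$
We set $w_c=0$ if $h$ is impossible, or fails, for $\tau_c$.

For the round following a state, we define a *surrogate measure*. An outcome consists of $\pi$, the last shuffles, and one new piece $(Y_c,P_c)$ for each player. If $\phi$ holds, $U$ is clean, and $P_c\subseteq\sigma_c$ for all $c$, then the outcome has mass
$$\Pr[\pi,\text{shuffles}\mid\tau]\prod_c\Pr[Y_c\mid P_c].$$
Otherwise its mass is zero. The pieces determine the messages and answers, so an outcome leads to at most one next state.

An outcome is *tame* if the core edges that avoid $Z$ form vertex-disjoint stars, none of which meets an edge touching $Z$.

**Lemma 4.8.** *For all $\tau$ outside a set of probability $2^{-\Lambda/2}$, every state satisfies the following.*

1. *Given $\tau$, the run reaches the state with $U$ clean with probability at most $(1+o(1))W(h,\phi)$.*
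2. *Its surrogate measure has total mass at most $(1+o(1))W(h,\phi)$.*
3. *Each next state has weight at most $1+o(1)$ times the mass of the outcomes leading to it.*
4. *The outcomes that are not tame have mass $o(W(h,\phi))$.*

*Proof.* We apply Lemma 4.5 a constant number of times per state, sometimes averaged over auxiliary signs. By Markov's inequality and a union bound, all the errors are at most $2/\Lambda$ outside the stated set. The set $U$ is clean with probability $1-o(1)$. Given that it is, the last shuffles act as $T^2$ on each $\bar\sigma_c$.

We start with a calculation. Let $\omega$ be weights on cores $P\supseteq F$ of size at most $Q$. Suppose that, for every $S$, the cores with $S\subseteq P\setminus F$ have total weight at most $(1+o(1))(\rho/n)^{|S|}$. Put
$$G(\sigma)=\sum_P\omega(P)\,\frac{\mathbf 1[P\subseteq\sigma]}{\Pr[P\mid F]},$$
so that $G\le2n^Q$. Let $I\supseteq F$ have at most $b$ edges and be disjoint from every $P\setminus F$. Let $S$ be disjoint from $I$, with $|S|\le\Lambda$. Then $\Pr[P\mid I\cup S]\le(1+o(1))n^{|P\cap S|}\Pr[P\mid F]$. Summing over the value of $P\cap S$ gives
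$$\mathbb E[G\mid I\cup S]\le(1+o(1))(1+\rho)^{|S|}.\tag{7}$$

**Item 1.** Let $G_c$ be this function for the current pieces $X\subseteq X_c$, with $F=F_c$ and weights $|X|/|X_c|$. By (6), inequality (7) holds with $\rho=r$ and $I=I_c$. Put $f_c=\mathbf 1_{X_c}/w_c$. The definition of a piece gives
$$\mathbb E[f_c\mid I_c\cup S]\le(1+b^{-2})^{b+|S|}\,\mathbb E[G_c\mid I_c\cup S]\le(1+o(1))(2r)^{|S|}.\tag{8}$$
Also $f_c\le2^{b^2}$. So $f_c/2$, restricted to $I_c$, is mild. Lemma 4.5 now gives item 1.

**Item 2.** Given $I_c$, assign each new piece $Y$ with this value of $I_c$ the weight $\omega_c(Y)=\Pr[Y\mid I_c]/w_c$. By (8),
$$\omega_c\{Y:S\subseteq P\setminus I_c\}\le(1+o(1))\,(4r/\delta n)^{|S|}.\tag{9}$$
By (7) with $F=I=I_c$, the corresponding function $G$ has mean at most $1+o(1)$, and $G/2$ is mild. The total mass is at most $W(h,\phi)$ times the expected product of these functions, given $\tau$, $\phi$ and cleanness. Apply Lemma 4.5.

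**Item 3.** Let $(h',\phi')$ be a next state, with functions $G'_c$ as in item 1. The outcomes leading to it have mass at least
$$(1-o(1))\,W(h',\phi')\ \mathbb E\Big[\prod_cG'_c(\sigma_c)\ \Big|\ \tau,\phi',U'\text{ clean}\Big].$$
Now $\mathbb E[G'_c\mid I'_c]$ is at least the total weight of the cores $P$ for which $P\setminus F'_c$ avoids the labels of $\partial U'$. These labels are uniform within their types, so they meet a given core with probability $O(bQ/n)$. By Lemma 4.5, the expectation is at least $1-o(1)$.

**Item 4.** Let $P_c^\circ=P_c\setminus I_c$. An outcome that is not tame has one of two kinds of witness:

- an edge $(x,x')\in P_c^\circ$ with $x\in V(P^\circ_{c'})$ and $x'\in V(P^\circ_{c''})$, where $c',c''\ne c$;
- a label in $V(P_c^\circ)\cap V(I_{c'})$, where $c'\ne c$.

For uniform signs $\chi$ on the labels, $\mathbf 1[x\in V]=\mathbb E_\chi[\chi(x)\sum_{z\in V}\chi(z)]$. Use independent signs for different memberships. The number of witnesses is then a sum of $O(1)$ averages of products $\prod_c\Psi_c(P_c)$, with $|\Psi_c|\le4Q^2$.

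Multiply the weights $\omega_c$ by the positive or negative part of $\Psi_c/(8Q^2)$, and apply Lemma 4.5 as in item 2. Up to an error of $O(Q^{2C}/\Lambda)=o(1)$, we may thus count witnesses as if the pieces were drawn independently from the $\omega_c$, given the labels of $\partial U$.

By (9), the expected number of witnesses of the first kind is then $O(Q^2r/n)$. A witness of the second kind is a label of $\partial U$ that does not occur in $I_c$. Given $\tau$ and $I_c$, such a label is uniform among $\Omega(n)$ values, so the expected number is $O(bQ/n)$. ∎

### 4.7 The Last Round: Nothing Beyond the Horizon

The *outline* of a state consists of $h$ and the ported graph formed by the edges touching $U$. In this graph the vertices of $U$ carry their labels, and those of $\partial U$ are anonymous. The outline determines the types of $U$, but does not record those of $\partial U$. Put $\overline W=\mathbb E_\tau W(h,\phi)$.

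**Lemma 4.9.** *For each state there is a measure $\nu$ on tuples of messages, of total mass at most $(1+o(1))\overline W$, that depends only on the outline and the numbers $n_\theta$, and has the following property. For every set $\mathcal M$, the surrogate mass of the tame outcomes with messages in $\mathcal M$, averaged over $\tau$, is at most $\nu(\mathcal M)+o(\overline W)+2^{-Q}$.*

*Proof.* Fix the last shuffles, with $U$ clean. A tame tuple of cores consists of labels $y_v$ for the vertices $v\in\partial U$, which determine the sets $I_c$, and of disjoint stars. Call the $c$-port of a label *visible* if $P_c$ touches that label. Let $m_v$ be the number of vertices that have all the visible ports of $v$. Counting placements gives
$$\Pr[P_c\subseteq\sigma_c\text{ for all }c\mid\tau,\phi]\le(1+o(1))\prod_vm_v^{-1}\prod_cm_c^{-|P_c\setminus I_c|}\cdot\prod_vt_v\prod_\Sigma t_\Sigma.$$
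The *tilts* $t$ are as follows. If $v$ has type $\theta$, then $t_v=\mathbf 1[\tau(y_v)=\theta]\,m_v/n_\theta$. If the star $\Sigma$ has center $x$ and edges of colors $c_i$ to leaves $z_i$, then
$$t_\Sigma=\frac{N_\Sigma}{n_{\tau(x)}}\prod_i\frac{m_{c_i}}{n_{\tau(z_i)}}.$$
Here $N_\Sigma$ counts the vertices of $H^\sharp$ of type $\tau(x)$ whose neighbors along these colors have the types $\tau(z_i)$.

Define $\nu$ by omitting the tilts. That is, give $\tau$ and a tame tuple of pieces the mass
$$\Pr[\tau,\phi]\ \prod_vm_v^{-1}\ \prod_c\Pr[Y_c\mid P_c]\,m_c^{-|P_c\setminus I_c|}.$$
This depends only on the permitted data. It is dominated by the following *product experiment*:

1. Draw $\tau$ with weight $\Pr[\tau]\,W(h,\phi)$.
2. Draw each $y_v$ uniformly among the $m_v$ labels with its visible ports.
3. Draw the pieces independently with the weights $\omega_c$.

By (9), the total mass is at most $(1+o(1))\overline W$. It remains to prove that
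$$\Big|\sum\nu\cdot\mathbf 1_{\mathcal M}\cdot\Big(\prod t-1\Big)\Big|\le o(\overline W)+2^{-2Q}.\tag{10}$$

**Expanding the tilts.** Give type $\theta$ the probability $n_\theta/n$. A function is *centered at $(z,c)$* if its mean over $\tau_c(z)$, given the other ports of $z$, is zero.

Resampling invisible ports one at a time is an irreducible Markov chain on the types with given visible ports, because ports can always be emptied. Its nonzero transition probabilities are $\Omega(1)$. Inverting its generator, we see that a bounded function of $\tau(z)$ with mean zero given the visible ports is a sum of bounded functions, each centered at an invisible port of $z$.

Every tilt is $O(1)$. It has mean $1$ over the types of its leaves, or of $y_v$, given their visible ports. For a single edge, the mean is $1$ over either endpoint separately. So each $t-1$ is a sum of $O(1)$ bounded terms, with the following *marks*:

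- for $y_v$ or a star with several edges, the term is centered at one invisible port $(z,c)$, where $z$ is $y_v$ or a leaf;
- for a single edge, the term is centered at one invisible port of each endpoint.

Expand $\prod t-1$ into products $\Gamma$ of $\ell\ge1$ such terms, which involve disjoint sets of labels. Index each term by its kind, its marks, and either the vertex $v$ or the owner and position of the marked edge within its core. Put $\Gamma=0$ on tuples that do not fit the index. There are $\Lambda^{O(\ell)}$ indices. It suffices to show that each contributes at most
$$\Lambda^{O(\ell)}\,n^{-\ell/(8C^2)}\,(\overline W+2^{-Q^2/2}),\tag{11}$$
since these bounds sum to (10) when $\kappa$ is small.

**Averaging over one color.** Fix a color $c$, all $\tau_{c'}$ with $c'\ne c$, and all cores and messages. Apart from $\Pr[\tau,\phi]$, the mass depends on $\tau_c$ only through $u(\tau_c)$, the sum of $\Pr[Y\mid P_c]$ over the pieces of player $c$ with the given core and message. We have $0\le u\le1$. Let $\bar u$ be its mean.

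Outside $Z$, the law of $\tau_c$ is the product of the conditional port distributions above, conditioned on the event $\mathcal E$ that the type counts are correct. Since $b^2\ll n$, this event has probability $n^{-O(1)}$. Put
$$\tilde u=\frac{u\,\mathbf 1_{\mathcal E}}{\Pr[\mathcal E]\,(\bar u+2^{-Q^2})},\qquad e(R)^2=\sum_{J\supseteq R,\ |J|\le(d+1)\ell}\|\tilde u^{=J}\|_2^2.$$
The product $\Gamma$ depends on at most $(d+1)\ell$ labels. So if $R$ is a tuple of labels marked with color $c$, then
$$|\mathbb E_{\tau_c}[u\,\Gamma]|\le2^{O(\ell)}(\bar u+2^{-Q^2})\,e(R).\tag{12}$$
By (1), $\sum_Re(R)^2\le\Lambda^{O(\ell)}$. Moreover, the function $e$ does not depend on the other players' cores.

Call a value of $R$ *light* if its weight, in the experiment specified below, is at most $n^{-\ell/(4C^2)}$. By Cauchy–Schwarz, the weighted sum of $e(R)$ over light values is at most $\Lambda^{O(\ell)}n^{-\ell/(8C^2)}$. Now sum (12) over the remaining data. The terms with $\bar u$ sum to $O(\overline W)$ by the product experiment. The terms with $2^{-Q^2}$ involve only $n^{O(Q)}$ cores and messages. Hence light values contribute at most (11).

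**Choosing the color.** Suppose first that at least half of the $\ell$ terms come from $\partial U$. Some color $c$ marks at least $\ell/(2C)$ of them. Let $R$ list their labels. These labels do not occur in $I_c$, so in the product experiment they are uniform given the core of player $c$. Every value of $R$ is light, and we are done.

Otherwise, some player $o$ owns $j\ge\ell/(2C)$ marked star edges. Fix the labels $y_v$. For $c\ne o$, let $R_c$ list the endpoints of these edges that are marked with $c$, and weigh its values by $\omega_o$.

If some $R_c$ is light, use (12) for the first such $c$. This choice depends only on $\tau_o$ and $P_o$, so it does not interfere with averaging over $\tau_c$.

If none is light, the marked endpoints have $O(n^{\ell/(4C)})=O(n^{j/2})$ possible joint values. An unmarked endpoint of one of these edges is the center of a star with several edges, so it lies in another player's core. Given the other cores, there are thus $\Lambda^{O(j)}n^{j/2}$ possibilities for the $j$ edges. By (9), they have total weight at most $\Lambda^{O(j)}n^{-j/2}$. Since $|\Gamma|\le2^{O(\ell)}$, this case also obeys (11). ∎

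### 4.8 Proof of Theorem 4.2

Consider a state after $t\le k-1$ rounds. Suppose that in each round, the newly fixed edges avoiding the old pinned labels formed stars disjoint from the other new edges. Call the centers of these stars *roots*, taking the tail in the case of a single edge. The state is *scattered* if, in addition, its roots are at pairwise distance more than $4k$ in $H_*$. Every pinned vertex of such a state is within distance $t$ of a root.

Fix $\tau$ as in Lemma 4.8. By items 2 and 3, the states after $t$ rounds have total weight at most $1+o(1)$. We claim that those which are not scattered have total weight $o(1)$.

By items 3 and 4, it suffices to consider a scattered state followed by a round with the required star structure. Fix the new history. All its placements that agree with $\tau$ have the same weight. The labels attached to old pinned labels have forced positions. A star with prescribed types is determined by a $2$-view, and here $k\ge2$. So by richness, each new star has either no placement or $\Omega(n)$ placements. Only a fraction $O(b^2/n)$ of the joint placements put two roots close together. The claim follows by induction on $t$.

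Now group the scattered states after $k-1$ rounds by their history and the $k$-views of their roots. These data determine the outline, because pinned vertices are within distance $k-1$ of a root. They therefore determine $\overline W$ and $\nu$.

A placement $\phi$ is determined by the positions of the roots, and any far-apart vertices with the prescribed views will do. Let $N_i\ge\delta n$ be the number of vertices of $H$ with the view of the $i$th root. There are at most $b$ roots, and $H_*$ differs from $H$ in $O(n/b^2)$ edges. So the group contains $(1\pm o(1))\prod_iN_i$ states.

For a set $\mathcal A$ of transcripts, define
$$V(\mathcal A)=\sum_{\text{groups}}\Big(\prod_iN_i\Big)\ \nu\{\text{messages that complete the history to a transcript in }\mathcal A\}.$$
This measure depends only on the protocol and the $k$-view counts. It is therefore the same for $H$ and $H'$. Its total mass is at most $1+o(1)$, since exceptional $\tau$ contribute at most $2^{b-\Lambda/2}$ to the sum of the $\overline W$.

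Lemmas 4.8 and 4.9 show that, for every simple $H_*$, the probability of a clean run without failure whose transcript is in $\mathcal A$ is at most $V(\mathcal A)+o(1)$. By Section 4.5, the remaining runs have total probability $o(1)$. Hence $\Pr_H[\mathcal A]\le V(\mathcal A)+o(1)$, and the same holds for $H'$. Applying the latter bound to the complement of $\mathcal A$ gives
$$\Pr_H[\mathcal A]\le1-V(\mathcal A^{\mathsf c})+o(1)\le\Pr_{H'}[\mathcal A]+o(1).\qquad∎$$

## 5 Round Hierarchies for Natural Problems

*Proof of Corollary 1.2.* **Subgraphs.** Let $\mu$ be the number of copies of $F$, divided by $n$. Suppose $F$ has reach at most $k$, witnessed by a vertex $v$. The number of embeddings of $F$ that send $v$ to a given vertex is a function of that vertex's $k$-view. So $\mu$ is a linear function of $\mathcal V_k$, and $\varepsilon_k(\mu)=0$.

Suppose instead that the reach exceeds $k$. Let $G_0$ be the disjoint union of the graphs $F-S$ over all even-sized $S\subseteq E(F)$. Define $G_1$ in the same way with odd-sized $S$. For each vertex $v$, some edge $e_v$ has both endpoints at distance at least $k$ from $v$ in $F$. Toggling $e_v$ in $S$ changes the parity and preserves the $k$-view of $v$. Thus $G_0$ and $G_1$ have equal view counts. But $G_0$ contains $F$, and $G_1$ does not. Taking many disjoint copies gives $\varepsilon_k(\mu)>0$.

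**Components.** Let $\mu$ be the number of components, divided by $n$. A union of $(2k+1)$-cycles has the same $k$-views as one long cycle, so $\varepsilon_k(\mu)\ge1/(4k+2)$.

A component with fewer than $2k$ vertices has a vertex of eccentricity at most $k-1$. The $k$-view of that vertex shows the entire component and certifies that it is complete. So the normalized number of such components is a linear function of $\mathcal V_k$. There are at most $n/(2k)$ other components, and hence $\varepsilon_k(\mu)\le1/(4k)$.

Both items now follow from Theorem 4.1. ∎

## 6 Further Remarks

### 6.1 On Insertion-Only Streams

*Proof of Theorem 1.3.* Put $C=4d$ and $k=4dp$, and let $\varepsilon$ be a constant below the stated bound. Take pairs $G,G'$ whose $(k+j)$-view distributions differ by $o(1)$ and whose values differ by at least $2\varepsilon+2Ld\,2^{-j}+\Omega(1)$.

Run $j$ phases of the coloring procedure from Section 4.2, where now only adjacent edges conflict. The distribution of the resulting ported $k$-view is determined by the original $(k+j)$-view. So we obtain ported graphs whose $k$-view counts differ by $o(n)$. Each has lost at most $(2^{-j}+o(1))dn/2$ edges, so their values still differ by $2\varepsilon+\Omega(1)$.

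Apply Lemma 4.3 with a small $\eta$, scramble, and stream the edges color by color. By posting the memory state in turn, the players simulate $p$ passes in $k$ rounds. Theorem 4.2 rules out error $\varepsilon$. Its exponent $\gamma$ depends only on $C=4d$. ∎

### 6.2 On the Limits of the Equivalence

Some loss in Theorem 1.3 is unavoidable. One insertion-only pass estimates the number of triangles within $\varepsilon n$ in $O(\log n)$ space: sample a few edges, and store the later edges that touch them. A triangle has reach $2$, so a small sketch needs two rounds. Kallaugher and Price [KP20] used triangle counting to separate streaming from linear sketching.

Some continuity assumption on $\mu$ is also necessary. A one-bit sketch computes the parity of the number of edges, which no algorithm with $o(n)$ queries can do.

## References

[AKSY20] S. Assadi, G. Kol, R. Saxena and H. Yu. Multi-pass graph streaming lower bounds for cycle counting, MAX-CUT, matching size, and other problems. FOCS 2020.

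[AN21] S. Assadi and Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. STOC 2021.

[CG18] C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 2018. arXiv:1702.05678.

[CGSV24] C.-N. Chou, A. Golovnev, M. Sudan and S. Velusamy. Sketching approximability of all finite CSPs. *J. ACM*, 2024.

[DS81] P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 1981.

[EFP11] D. Ellis, E. Friedgut and H. Pilpel. Intersecting families of permutations. *J. AMS*, 2011.

[Fin92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

[FMW25] Y. Fei, D. Minzer and S. Wang. A dichotomy theorem for multi-pass streaming CSPs. arXiv:2509.11399.

[FMW26] Y. Fei, D. Minzer and S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400.

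[FP22] H. Fichtenberger and P. Peng. Approximately counting subgraphs in data streams. PODS 2022.

[GLM+16] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.

[GPW17] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[GR02] O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.

[KKP18] J. Kallaugher, M. Kapralov and E. Price. The sketching complexity of graph and hypergraph counting. FOCS 2018.

[KL23] P. Keevash and N. Lifshitz. Sharp hypercontractivity for symmetric groups and its applications. arXiv:2307.15030.

[KP20] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.

[MMPS17] M. Monemizadeh, S. Muthukrishnan, P. Peng and C. Sohler. Testable bounded degree graph properties are random order streamable. ICALP 2017.

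[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Unr07] D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.

[Yos11] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC 2011.
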